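\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Rank-one matrix estimation: crossing the hard phase\\ at the cost of the free energy barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of an $n$-component vector with i.i.d.\ bounded entries from its rank-one matrix observed in Gaussian noise. For many priors the accuracy of the best known efficient algorithms jumps at a threshold signal-to-noise ratio. Below it they are stopped by a barrier, of height $\Delta$, in the replica symmetric potential. We give an algorithm that crosses this barrier in time $\exp(O(n\Delta))$, up to a factor which is $\exp(\tilde O(n^{1/4}))$ at a generic threshold. At distance $\eps$ from the threshold, $n\Delta$ is of order $n\eps^3$ for the spectral transition and $n\eps^{3/2}$ for a spinodal one. Guessing coordinates of the signal gives the larger exponents $n\eps^2$ and $n\eps$. We also prove that near a generic threshold $\exp(\Theta(n\Delta))$ short runs of a gradient-based method are necessary and sufficient. The analysis rests on the fact that near-critical dynamics amplifies chance correlations with the signal and concentrates them in few directions.
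\end{abstract}

\section{Introduction}

Gradient methods for high-dimensional estimation can stop far from the best estimator. Statistical physics explains this by a barrier in a one-dimensional potential \cite{ZK}. Much is known about when such a barrier is present. Much less is known about the meaning of its height: does it tell us how long it takes to get across? We show that it does, for rank-one matrix estimation.

Let $\theta\in\mathbb R^n$ have i.i.d.\ entries from a known prior supported in $[-L,L]$, with $\E\theta_1^2=1$. The data are
\[
Y=\theta\theta^T+\sqrt{n/\lambda}\;\xi ,
\]
where $\lambda>0$ is known and $\xi$ is drawn from the Gaussian Orthogonal Ensemble (GOE), with variance $1$ off the diagonal and $2$ on it. We use the normalized inner product $\ip uv=n^{-1}\sum_iu_iv_i$ and its norm $\|u\|$. An estimator is a unit vector $\hat\theta$, and its accuracy is the squared overlap $\ip\theta{\hat\theta}^2$. Evaluating the gradient of the cost $\|Y-vv^T\|_F^2$ amounts to computing one product $Yv$.

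Bodin and Macris \cite{BM} solved the gradient flow of this cost on the sphere. Two features of their solution are the starting point of this paper. First, at distance $\eps$ from the spectral threshold $\lambda=1$ \cite{BBP}, the relaxation time is of order $\eps^{-2}$. Second, their Bessel kernel carries a factor $\tau^{-3/2}$, which is the fraction of eigenvectors of $Y$ that still contribute at time $\tau$. So after one relaxation time the flow remembers only about $n\eps^3$ coordinates of its initial condition. This suggests that a good initial condition can be found among $\exp(O(n\eps^3))$ candidates. When the prior has a first order transition at $\lambda=1$, the height of the barrier is also of order $\eps^3$.

\medskip\noindent{\bf Contribution:} We turn this observation into theorems, which also cover thresholds that have no spectral origin. Theorem \ref{th:time} gives an algorithm whose running time is exponential in $n\Delta$, where $\Delta$ is the height of the barrier. The distance to the threshold may vanish with $n$, in which case the algorithm is subexponential. At a generic threshold itself it runs in time $\exp(O(n^{1/4}\log^{3/4}n))$. Theorem \ref{th:restart} shows that $n\Delta$ is the correct order of the exponent for restarted gradient methods. Its lower bound is unconditional and allows arbitrary computations between gradient evaluations.

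\medskip\noindent{\bf Related Work:} The optimal accuracy is given by the global minimum of the replica symmetric potential \cite{BDM,LM}, and that of approximate message passing (AMP) by its first local minimum \cite{LKZ,MV}. In the region where the two differ there is strong evidence of hardness. AMP is optimal among Lipschitz first order methods with a bounded number of steps \cite{CMW,MW}, and there are lower bounds for low-degree polynomials \cite{SW,Li,FJSW}. These results locate the hard phase. Our question is how the complexity grows on entering it. Free energy wells have been used to prove that local Markov chains are slow \cite{BWZ}. We know of no earlier algorithm whose running time is bounded in terms of the height of the barrier.

The standard way to trade time for signal strength is to guess part of the signal. It is used for planted cliques \cite{AKS}, for sparse principal components \cite{DKWB} and in the Maxwell decoder \cite{MMU}; see \cite{ZMZ} for the effect of revealed coordinates on a first order transition. We compare with this approach in section \ref{sec:discussion}.

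Several of our tools are known. Conditioning a Gaussian matrix on adaptive products goes back to \cite{Bo,BaM}, and was used for query lower bounds in \cite{SER}. Orthogonalizing the iterates to obtain a scalar Gaussian channel is the idea of \cite{MW}. Non-asymptotic analyses of AMP in the easy phase are given in \cite{LW,LFW}.

\medskip\noindent{\bf Organization of the paper:} Section \ref{sec:results} states and discusses the two theorems. Section \ref{sec:channel} reduces gradient evaluations to a Gaussian channel, section \ref{sec:conc} contains the concentration results and the amplification step, and section \ref{sec:crossing} proves theorem \ref{th:time}. The appendices prove the amplification step and theorem \ref{th:restart}.

We write $A=\sqrt\lambda\,Y/n=\sqrt\lambda\,\theta\theta^T/n+\xi/\sqrt n$ and $\ell=(\log n)/n$. The entrywise product is $u\circ v$. ``With high probability'' means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change from line to line, and do not depend on $n$ or on the distance to the threshold. Running times count operations on real numbers, including Gaussian samples and evaluations of the scalar posterior mean and variance.

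\section{Thresholds, barriers and running times}\label{sec:results}

Consider the scalar channel $H=\gamma\Theta+\sqrt\gamma Z$, where $\Theta$ follows the prior and $Z$ is an independent standard Gaussian. Set
\[
\eta_\gamma(h)=\frac{\E[\Theta e^{h\Theta-\gamma\Theta^2/2}]}{\E[e^{h\Theta-\gamma\Theta^2/2}]},\qquad
f(\gamma)=\E[\eta_\gamma(H)^2]=\E[\Theta\,\eta_\gamma(H)].
\]
Thus $\eta_\gamma(H)$ is the posterior mean and $\partial_h\eta_\gamma(H)$ the posterior variance. Since the prior is bounded, every derivative of $\eta$ in $(\gamma,h)$ is bounded. The function $f$ is smooth on $[0,\infty)$, and $f'(\gamma)=\E[\operatorname{Var}(\Theta|H)^2]$ \cite{GWSV}.

One step of AMP changes the accuracy $q$ by the \emph{drift}
\[
\varphi_\lambda(q)=f(\lambda q)-q .
\]
The replica symmetric potential $F_\lambda$ is determined up to a constant by $F_\lambda'=-\lambda\varphi_\lambda/2$.

We call $\lambda_c$ a \emph{threshold of order $k\ge2$} if there are $0\le q_c<q_+$ such that
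\begin{itemize}
\item $\varphi_{\lambda_c}$ has a zero of order $k$ at $q_c$;
\item $\varphi_{\lambda_c}>0$ on $(0,q_+)\setminus\{q_c\}$, and $\varphi_{\lambda_c}(q_+)=0$.
\end{itemize}
If $q_c>0$ and the prior is centered, we also require $\lambda_c>1$. At such a point the accuracy of AMP jumps from $q_c$ to at least $q_+$. Note that $\lambda_cf'(\lambda_cq_c)=1$. The threshold is \emph{spectral} if $q_c=0$, which forces $\lambda_c=1$, and \emph{spinodal} if $q_c>0$. It is \emph{generic} if $k=2$.

For $\lambda=\lambda_c-\eps$ with $\eps\ge0$ small, the drift is negative on a short interval near $q_c$. The \emph{barrier} is the increase of the potential across it:
\[
\Delta=\frac\lambda2\int_0^{(q_c+q_+)/2}\max(-\varphi_\lambda(q),0)\,dq .
\]
Since $f'$ is positive and continuous, $\varphi_{\lambda_c}(q)-\varphi_\lambda(q)\asymp\eps q$. Comparing this with $|q-q_c|^k$ gives
\begin{equation}\label{eq:Delta}
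\Delta\asymp\eps^{(k+1)/(k-1)}\quad\text{(spectral)},\qquad
\Delta\asymp\eps^{(k+1)/k}\quad\text{(spinodal)}.
\end{equation}

\subsection{Main results}

\begin{theorem}[Time to cross the barrier]\label{th:time}
Let $\lambda_c$ be a threshold of order $k$ and let $0<\nu<q_+-q_c$. There are $C,\eps_0>0$ and a randomized algorithm with the following property. For any sequence $\eps=\eps_n\in[0,\eps_0]$, at $\lambda=\lambda_c-\eps$ the algorithm runs in time
\[
\exp\Big(Cn\Delta+Cn\,\ell^{\frac{k+1}{2k}}\Big),
\]
and its output satisfies $\ip\theta{\hat\theta}^2\ge q_+-\nu$ with high probability.
\end{theorem}

A \emph{gradient method with $T$ evaluations} is a randomized procedure that accesses $Y$ only through $T$ products $Yv$ and outputs a unit vector. The vectors $v$ and the output may be arbitrary measurable functions of the earlier products and of random bits independent of the data. Different methods in a family may share their random bits.

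\begin{theorem}[Number of restarts]\label{th:restart}
Let $\lambda_c$ be a generic threshold and let $0<\nu<q_+-q_c$. There are $c,C,\eps_0>0$ such that the following hold at $\lambda=\lambda_c-\eps$.
\begin{enumerate}
\item[(i)] Let $\eps=\eps_n\in(0,\eps_0]$ be such that $\Delta\ge C\ell^{3/4}$. Take any family of at most $e^{cn\Delta}$ gradient methods, each with at most $cn\Delta^{2/3}/\log n$ evaluations. With high probability every output has $\ip\theta{\hat\theta}^2\le q_c+\eps$.
\item[(ii)] Let $\eps\in(0,\eps_0]$ be fixed. There is a family of at most $e^{Cn\Delta}$ polynomial-time gradient methods, each with $O(\log^2n)$ evaluations, such that with high probability some output has $\ip\theta{\hat\theta}^2\ge q_+-\nu$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}\label{sec:discussion}

For a centered prior, $f(\gamma)=\gamma+\frac12((\E\Theta^3)^2-2)\gamma^2+O(\gamma^3)$. There is therefore a generic spectral threshold whenever $(\E\Theta^3)^2>2$. An example is two communities of which the smaller has relative size less than $1/2-1/\sqrt{12}$. Spinodal thresholds occur for sufficiently sparse priors, such as the Bernoulli prior of the planted submatrix problem \cite{LKZ}. When $q_+$ is the unique global minimizer of $F_{\lambda_c}$, the accuracy in theorem \ref{th:time} is information-theoretically optimal up to $\nu$ \cite{LM}.

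Guessing a fraction $\alpha$ of the coordinates changes the drift by order $\alpha$. To remove the barrier, $\alpha$ must be comparable to the \emph{depth} of the negative part of $\varphi_\lambda$. Theorem \ref{th:time} replaces the depth by the \emph{area}. At generic thresholds the logarithms of the running times compare as follows, up to an additive $\tilde O(n^{1/4})$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & guessing coordinates & theorem \ref{th:time}\\
\midrule
spectral & $n\eps^2$ & $n\eps^3$\\
spinodal & $n\eps$ & $n\eps^{3/2}$\\
\bottomrule
\end{tabular}
\end{center}

Theorem \ref{th:restart}(i) covers independent restarts of gradient descent or AMP. It also covers any search tree with few evaluations along each branch, however the final leaf is selected. It is not a lower bound on all algorithms. In particular the branches in theorem \ref{th:time} use order $n\Delta^{2/3}$ evaluations when $k=2$, a logarithmic factor more than (i) allows. Part (ii) is the matching upper bound within the class. We do not determine the best constant in front of $n\Delta$.

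\section{Gradient evaluations as a Gaussian channel}\label{sec:channel}

We describe our algorithms as procedures that receive \emph{advice}, a string of bits which may depend on $\theta$. The advice is later removed by trying all strings.

A procedure computes $Av_1,Av_2,\dots$ for orthonormal \emph{queries} $v_j$. Let $a_j=\ip\theta{v_j}$ and let $\Pi_j$ be the projection orthogonal to $v_1,\dots,v_j$. Some queries are \emph{marked}. For these the advice provides $\hat a_j$, which is $a_j$ rounded toward zero to a multiple of $n^{-4}$. This costs $O(\log n)$ bits. Using a fresh standard Gaussian vector $\zeta_j$, the procedure records $t_j=\ip{v_j}{Av_j}$ and the \emph{response}
\[
y_j=\Pi_jAv_j+(I-\Pi_j)\zeta_j+\mathbf 1\{j\text{ marked}\}\,\sqrt\lambda\,\hat a_j\sum_{i\le j\text{ marked}}\hat a_iv_i .
\]
The product $Av_j$ can be reconstructed from the records, because $\Pi_jAv_j=\Pi_jy_j$ and $A$ is symmetric. Let $e_j$ be the projection of $\theta$ on the unmarked queries among $v_1,\dots,v_j$.

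\begin{proposition}\label{prop:channel}
Suppose each query, and the decision to mark it, depends only on $\theta$, on independent randomness and on the earlier records. Let $\PP$ be the joint law of these variables. Let $\QQ$ be the law under which the records are instead generated by
\begin{equation}\label{eq:channel}
(y_j,t_j)=
\begin{cases}
\big(\sqrt\lambda\,a_j\Pi_j\theta+g_j,\ \sqrt\lambda\,a_j^2+\sqrt{2/n}\,g_j'\big)&\text{if $j$ is unmarked},\\[2pt]
\big(\sqrt\lambda\,\hat a_j(\theta-e_j)+g_j,\ \sqrt\lambda\,\hat a_j^2+\sqrt{2/n}\,g_j'\big)&\text{if $j$ is marked},
\end{cases}
\end{equation}
where $(g_j,g_j')$ is standard Gaussian in $\mathbb R^{n+1}$, independent of $\theta$ and of the past. For large $n$, every event $E$ satisfies $\PP(E)\le\sqrt{2\QQ(E)}$.
\end{proposition}

\begin{proof}
Under $\PP$, given $\theta$ and the past, $\Pi_{j-1}\xi\Pi_{j-1}$ is a GOE matrix on the range of $\Pi_{j-1}$. This follows by induction: in an orthonormal basis starting with $v_j$, the first diagonal entry, the rest of the first column and the remaining block are independent. Hence $(y_j,t_j)$ is conditionally Gaussian with the covariance in \eqref{eq:channel}.

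For an unmarked query its mean is also the one in \eqref{eq:channel}. For a marked query, use $\theta-e_j=\Pi_j\theta+\sum_{i\le j\text{ marked}}a_iv_i$. The means of $(y_j,\sqrt{n/2}\,t_j)$ under the two laws then differ by at most $Cn^{-3}$ in Euclidean norm. There are at most $n$ queries, so $\E_\QQ(d\PP/d\QQ)^2\le\exp(Cn^{-5})\le2$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

From now on we work under $\QQ$ unless stated otherwise. We keep track of
\[
h=\sqrt\lambda\sum_{j\text{ marked}}\hat a_jy_j,\qquad
\gamma=\lambda\sum_{j\text{ marked}}\hat a_j^2,\qquad
S=\sum_{j\text{ marked}}a_j^2 .
\]
The procedure knows $h$ and $\gamma$. We have $0\le S-\gamma/\lambda\le Cn^{-3}$, and $\gamma$ lies in the grid $\Gamma=\lambda n^{-8}\mathbb Z\cap[0,\lambda L^2]$. The normalization of $\sum\hat a_jv_j$ has accuracy $S-o(1)$.

As long as all queries are marked, we can realize $\QQ$ so that
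\begin{equation}\label{eq:BM}
h=h_\gamma:=\gamma\theta+B_\gamma ,
\end{equation}
where $B$ is a standard Brownian motion in $\mathbb R^n$ independent of $\theta$. Indeed $\hat a_j$ is determined before $g_j$ is drawn, so we may let $\sqrt\lambda\,\hat a_jg_j$ be the next increment of $B$. When $\hat a_j=0$ we draw $g_j$ separately.

A \emph{Bayes step} computes $m=\eta_\gamma(h)$ entrywise, projects it orthogonally to all earlier queries, normalizes it, and makes it a marked query. If the projection vanishes, any admissible unit vector is used. Afterwards $m$ lies in the span of the queries. So if all queries are marked, the new value $S'$ of $S$ satisfies
\begin{equation}\label{eq:gain}
S'\ge\|\theta\|^2-\|\theta-m_\gamma\|^2=:G(\gamma),\qquad m_\gamma=\eta_\gamma(h_\gamma).
\end{equation}

\section{Concentration results}\label{sec:conc}

\subsection{Progress of the Bayes steps}

Define $\Psi_{\gamma,s}(t,h)=\E[2t\eta-\eta^2]$, where $\eta$ stands for $\eta_{\gamma+s}(h+st+\sqrt sZ)$. Let $V_\gamma=\partial_h\eta_\gamma(h_\gamma)$ and $r_\gamma=\theta-m_\gamma$.

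\begin{lemma}\label{lem:conc}
With high probability, for all $\gamma,s\in\Gamma$,
\begin{align}
|G(\gamma)-f(\gamma)|&\le C\sqrt{f(\gamma)\ell}+C\ell,\label{eq:c1}\\
\Big|\frac1n\sum_i\Psi_{\gamma,s}(\theta_i,h_{\gamma,i})-f(\gamma+s)\Big|&\le C\sqrt\ell,\label{eq:c2}\\
\big|\|V_\gamma\|^2-f'(\gamma)\big|+\big|\ip{r_\gamma}{V_\gamma\circ r_\gamma}-f'(\gamma)\big|&\le C\sqrt\ell.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
Each quantity is an average of $n$ bounded i.i.d.\ variables with the stated mean. In \eqref{eq:c1} their second moment is at most $9L^2f(\gamma)$. Apply Bernstein's inequality and a union bound over the polynomially many pairs $(\gamma,s)$.
\end{proof}

We start the iteration with $\lceil\log^2n\rceil$ marked queries along coordinate axes. With high probability this gives $S\ge(\log^2n)/(2n)\gg\ell$. If $q_c>0$, the definition of a threshold gives $f(\lambda q)\ge(1+c)q$ on $[0,q_c/2]$ for $\lambda$ near $\lambda_c$. By \eqref{eq:gain} and \eqref{eq:c1}, $S$ then grows geometrically and reaches $q_c/2$ within $O(\log n)$ Bayes steps. We call all of this the \emph{start-up}. Every later Bayes step, as long as all queries are marked, satisfies
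\begin{equation}\label{eq:progress}
S'-S\ge\varphi_\lambda(S)-C\sqrt\ell .
\end{equation}

\subsection{Amplification of chance overlaps}\label{sec:amp}

A random unit vector has overlap of order $n^{-1/2}$ with $\theta$. Knowing the sign of this overlap costs one bit and is worth $1/n$ in accuracy. Now feed the vector to the iteration linearized at a nearly marginal point. The overlap is almost preserved at each step, and it receives a new chance contribution. It performs a random walk, so after $K$ steps the same bit is worth $K/n$.

Here is the construction. Let $\sqrt\ell\le\delta\le w^2$ and $\lambda\in[\lambda_c/2,\lambda_c]$. Suppose that at most $n\delta$ queries have been made, and let $\rho$ be the part of $\theta$ orthogonal to them. Suppose the procedure knows a vector $d$ with
\begin{equation}\label{eq:marginal}
\|d\|=1,\qquad\max_i|d_i|\le C_0,\qquad\big|\sqrt\lambda\,\ip\rho{d\circ\rho}-1\big|\le C_0w .
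\end{equation}
We run $p=\lceil n\delta/K\rceil$ interleaved chains of length $K$, numbering the new vectors from $1$. Let $y_{1-p},\dots,y_0$ be fresh standard Gaussian vectors. For $j=1,\dots,pK$:
\begin{itemize}
\item let $u_j$ be the normalized projection of $d\circ y_{j-p}$ orthogonal to the old queries and to $u_1,\dots,u_{j-1}$;
\item if $j\le p(K-1)$, make $u_j$ an unmarked query and let $y_j$ be its response.
\end{itemize}
Finally, using $p$ bits of advice, form
\[
v^*=p^{-1/2}\sum_{j=p(K-1)+1}^{pK}\operatorname{sign}\ip\theta{u_j}\,u_j .
\]
This is a unit vector orthogonal to all queries made so far. Let $P$ be the projection on the span of $u_1,\dots,u_{pK}$.

\begin{proposition}\label{prop:amp}
There are $c_1,C_1,\beta_0>0$, depending only on $C_0,L,\lambda_c$, such that the following holds for $2\le K\le\beta_0/w$. Condition on $\theta$ and on everything preceding the construction. Fix a set $\mathcal X$ of at most $n^9$ vectors of norm at most $C_0$. Then with high probability, uniformly in the conditioning,
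\[
\ip\theta{v^*}\ge c_1\sqrt\delta,\qquad\|Px\|^2\le C_1\delta K\quad\text{for all }x\in\mathcal X\cup\{\theta\}.
\]
\end{proposition}

The proof is in appendix \ref{app:amp}. The first bound is the gain. The second limits the damage done by the unmarked queries, whose overlaps with $\theta$ the procedure never learns.

\section{Crossing the barrier}\label{sec:crossing}

\begin{proof}[Proof of theorem \ref{th:time}]
We choose a small constant $\beta$ and a large constant $M$, and then take $\eps_0$ small. Constants $c,C$ do not depend on $\beta$ or $M$, while $C'$ may. Set
\[
w=M\max\big(\Delta^{1/(k+1)},\ell^{1/(2k)}\big),\qquad\delta=w^k,\qquad K=\lfloor\beta/w\rfloor .
\]
Then $\sqrt\ell\le\delta/M$, and $w$ is as small as we wish for small $\eps_0$ and large $n$. It suffices to obtain running time $\exp(C'n\delta w)$.

\medskip
{\it A) Splitting the data.} Let $\lambda_2=\delta/M$ and $\lambda_1=\lambda-\lambda_2$. With an independent copy $W$ of $\xi/\sqrt n$, form
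\[
A_1=\sqrt{\lambda_1/\lambda}\,A+\sqrt{\lambda_2/\lambda}\,W,\qquad
A_2=\sqrt{\lambda_2/\lambda}\,A-\sqrt{\lambda_1/\lambda}\,W .
\]
Given $\theta$, these are independent observations with parameters $\lambda_1$ and $\lambda_2$. We keep $A_2$ for the last step, and until then write $A,\lambda$ for $A_1,\lambda_1$.

By \eqref{eq:Delta}, $\eps\le C(w/M)^k$ in the spinodal case and $\eps\le C(w/M)^{k-1}$ in the spectral case. In both cases $\lambda_c-\lambda\le Cw$ and $(\lambda_c-\lambda)q\le C(\delta+|q-q_c|^k)/M$ for $q\in[0,1]$. Hence for large $M$
\begin{equation}\label{eq:drift}
\varphi_\lambda(q)\ge c|q-q_c|^k-C\delta/M,\qquad q\in[q_c/2,\;q_+-\nu/2].
\end{equation}

\medskip
{\it B) The procedure with advice.} After the start-up, perform Bayes steps until $S\ge q_+-\nu/2$, and output the normalization of $\sum\hat a_jv_j$.

There is one exception. The first of these steps that increases $S$ by less than $\delta/M$, if any, is called the \emph{stall}. Let $S_0,\gamma_0,h^0,m^0$ be the values of $S,\gamma,h,m$ from which it starts. Its query remains marked and counts in $S$, but its term is left out of $h$ and $\gamma$. We then run the construction of section \ref{sec:amp} with $d=V_{\gamma_0}/\|V_{\gamma_0}\|$, make $v^*$ a marked query, and resume the Bayes steps. The advice also indicates when to stall and when to stop.

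We claim that with high probability every Bayes step after the start-up, other than the stall, satisfies
\begin{equation}\label{eq:claim}
S'-S\ge\big(\delta+|S-q_c|^k\big)/C' .
\end{equation}
Steps of this size are few. At most $C'w/\delta$ of them start in $|S-q_c|\le w$. At most $C'(2^iw)^{1-k}+2$ start in $2^iw\le|S-q_c|\le2^{i+1}w$. Summing over the $O(\log(1/w))$ values of $i$ gives $C'w/\delta$ steps in total.

\medskip
{\it C) Up to the stall.} Before the stall, \eqref{eq:claim} follows from \eqref{eq:progress}, \eqref{eq:drift} and $S'-S\ge\delta/M$. In particular at most $C'(w/\delta+\log^2n)\le n\delta$ queries are made up to the stall. At the stall, \eqref{eq:progress} and \eqref{eq:drift} give $|S_0-q_c|^k\le C\delta/M$. So $|S_0-q_c|\le w$ and $\lambda f'(\gamma_0)=1+O(w)$.

We check \eqref{eq:marginal}. Let $r=\theta-m^0$. After the stalled query $m^0$ lies in the span of the queries, so $\rho$ is also the part of $r$ orthogonal to them. Therefore
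\[
\|r-\rho\|^2=\|r\|^2-\|\rho\|^2\le S_0+\delta/M-G(\gamma_0)\le C\delta\le Cw^2,
\]
by \eqref{eq:c1} and \eqref{eq:drift}. By \eqref{eq:c3} the entries of $d$ are bounded, and
\[
\sqrt\lambda\,\ip\rho{d\circ\rho}=\sqrt\lambda\,\ip r{d\circ r}+O(w)=\sqrt{\lambda f'(\gamma_0)}+O(w)=1+O(w).
\]
We apply proposition \ref{prop:amp} to the vectors $x_s,x_s'$, $s\in\Gamma\setminus\{0\}$, with entries
\[
x_{s,i}=\frac{\E_Z\,\eta_{\gamma_0+s}(h^0_i+s\theta_i+\sqrt sZ)-m^0_i}{s},\qquad
x'_{s,i}=\partial_h\Psi_{\gamma_0,s}(\theta_i,h_i^0).
\]
These entries are bounded, by Taylor's formula and the boundedness of the derivatives of $\eta$. Let $e$ be the projection of $\theta$ on the unmarked queries. Both $e$ and $v^*$ lie in the range of $P$ and are orthogonal to $m^0$. So for $x\in\{x_s,x_s'\}$,
\begin{equation}\label{eq:junk}
\|e\|^2\le C\delta K,\qquad|\ip xe|\le C\delta K,\qquad|\ip x{v^*}|\le C\sqrt{\delta K}.
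\end{equation}

\medskip
{\it D) After the stall.} Write $\gamma=\gamma_0+s$. As in \eqref{eq:BM}, we have
\[
h=h^0+s(\theta-e)+B_s',
\]
where the Brownian motion $B'$ is independent of $\theta,h^0,e$ and $v^*$. For fixed $s$, given these four vectors and $\gamma_0$, the entries of $m=\eta_{\gamma_0+s}(h)$ are independent and bounded. Taylor's formula in $se_i$ gives
\begin{align*}
\E_{B'}m_i&=m_i^0+s\,x_{s,i}+O(s|e_i|),\\
\E_{B'}[2\theta_im_i-m_i^2]&=\Psi_{\gamma_0,s}(\theta_i,h_i^0)-s\,x'_{s,i}e_i+O(s^2e_i^2).
\end{align*}
Combine these with \eqref{eq:c2}, \eqref{eq:junk} and Hoeffding's inequality. With high probability, for all $s\in\Gamma$,
\begin{align}
2\ip\theta m-\|m\|^2&\ge f(\gamma_0+s)-Cs\delta K-C\sqrt\ell,\label{eq:d1}\\
|\ip me|&\le Cs\delta K+C\sqrt\ell,\label{eq:d2}\\
|\ip m{v^*}|&\le Cs\sqrt{\delta K}+C\sqrt\ell.\label{eq:d3}
\end{align}

After a Bayes step the span of all queries contains $m$, $e$ and $v^*$, and the projection of $\theta$ on it has squared norm $S'+\|e\|^2$. Thus for every real $t$,
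\[
S'+\|e\|^2\ge\|\theta\|^2-\|\theta-m-e-tv^*\|^2 .
\]
Take $t=\ip{\theta-m}{v^*}$. Since $\ip\theta e=\|e\|^2$ and $\ip e{v^*}=0$, we obtain
\begin{equation}\label{eq:key}
S'\ge2\ip\theta m-\|m\|^2-2\ip me+\ip{\theta-m}{v^*}^2 .
\end{equation}

Put $z=|S-q_c|$. We have $\gamma_0+s=\lambda S-O(\delta/M)$ and $s\le C(z+w)$. Since $\delta K\le\beta w^{k-1}$, it follows that $s\delta K\le C\beta(\delta+z^k)$. Inserting \eqref{eq:drift}, \eqref{eq:d1} and \eqref{eq:d2} in \eqref{eq:key} gives
\[
S'-S\ge cz^k+\ip{\theta-m}{v^*}^2-C(\beta+1/M)(\delta+z^k).
\]
If $z\ge w$, the first term is at least $c(\delta+z^k)/2$. If $z\le w$, then \eqref{eq:d3} gives $|\ip m{v^*}|\le C\sqrt{\delta w}$, so the second term is at least $c_1^2\delta/4\ge c_1^2(\delta+z^k)/8$. In both cases \eqref{eq:claim} follows once $\beta$ and $1/M$ are small enough.

\medskip
{\it E) Removing the advice.} By proposition \ref{prop:channel}, the procedure also succeeds with high probability under the true law. Since $\delta^2\ge\ell$, the length of its advice is at most
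\[
C'(w/\delta+\log^2n)\log n+\lceil n\delta/K\rceil\le C'n\delta w .
\]
Run it, with the same random bits, on each of the $N=\exp(C'n\delta w)$ strings of this length, discarding runs that are not well defined. Each run takes polynomial time. Return the output $\hat\theta$ that maximizes $\ip{\hat\theta}{A_2\hat\theta}$.

For each output this score equals $\sqrt{\lambda_2}\ip\theta{\hat\theta}^2$ plus a centered Gaussian of variance $2/n$. With high probability all these Gaussians are at most $3\sqrt{(\log N)/n}\le C'\sqrt{\delta w}$ in absolute value. The selection therefore loses at most $C'\sqrt w\le\nu/4$ in accuracy.
\end{proof}

\section{Conclusion and future work}

The height of the replica symmetric barrier bounds the time needed to enter the hard phase. At generic thresholds it also gives the order of the logarithm of the number of restarts that gradient methods need. The reason is that the slow relaxation found at criticality in \cite{BM} leaves only a small number of relevant directions to search.

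Three questions remain open. The first is the best constant in front of $n\Delta$. The second is the extension to the general Wigner noise of \cite{BM}, since proposition \ref{prop:channel} uses Gaussianity. The third is whether the same amplification works for compressed sensing and for belief propagation on sparse graphs, where the iteration is also marginal at the threshold.

\appendix

\section{Proof of proposition \ref{prop:amp}}\label{app:amp}

Add $d\circ\rho$ and $d\circ d\circ\rho$ to $\mathcal X$. Let $\Pi_j$ be the projection orthogonal to the old queries and to $u_1,\dots,u_j$. Put $\rho_j=\Pi_j\theta$ and $a_j=\ip\theta{u_j}$. For $j\le0$ put $a_j=0$, $\rho_j=\rho$ and $g_j=y_j$. Then $y_j=\sqrt\lambda\,a_j\rho_j+g_j$, where the $g_j$ are i.i.d.\ standard Gaussian vectors.

By induction, $u_j$ is a function of $g_{1-p},\dots,g_{j-p}$. So $g_{j-p}$ is independent of $\Pi_{j-1}$. With $N_j=\|\Pi_{j-1}(d\circ y_{j-p})\|$ we have, for every $x$,
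\begin{equation}\label{eq:rec}
N_j\ip x{u_j}=\sqrt\lambda\,a_{j-p}\ip{\Pi_{j-1}x}{d\circ\rho_{j-p}}+\ip{d\circ\Pi_{j-1}x}{g_{j-p}} .
\end{equation}
For $x=\theta$ this reads
\begin{equation}\label{eq:walk}
N_ja_j=\kappa_ja_{j-p}+\sigma_j\omega_j/\sqrt n,\qquad
\kappa_j=\sqrt\lambda\,\ip{\rho_{j-1}}{d\circ\rho_{j-p}},\qquad\sigma_j=\|d\circ\rho_{j-1}\|,
\end{equation}
where the $\omega_j$ are i.i.d.\ standard Gaussians. By \eqref{eq:marginal}, $\sigma:=\|d\circ\rho\|$ lies between two positive constants.

\medskip
{\it A) Three likely events.} The chain of $j$ is the set of indices in $\{1,\dots,pK\}$ congruent to $j$ modulo $p$. Let $Z_j$ be the sum of the $\omega_i$ over $i\le j$ in this chain, and let $Z_j^*$ be the maximum of $|Z_i|$ over the whole chain. We take $\beta_0\le1$. Then $p\ge n\delta^{3/2}\ge n^{1/4}$ and $n\delta\le pK\le2n\delta$. The following hold with high probability.
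\begin{enumerate}
\item[(E1)] We have $\sum_{j\le p}(Z_j^*)^2\le5pK$, $\ \sum_{j>p(K-1)}|Z_j|\ge p\sqrt K/2$ and $\max_j|\omega_j|\le2\sqrt{\log n}$.

Indeed the chains are independent and $\E|Z_{pK}|=\sqrt{2K/\pi}$. Doob's inequality gives $\E(Z_1^*)^2\le4K$ and $\E(Z_1^*)^4\le CK^2$. The first two bounds follow from Chebyshev's inequality and the third from a union bound.
\item[(E2)] For all $j$, $\|\Pi_{j-1}(d\circ g_{j-p})\|=1+O(\delta)$.

Indeed $\Pi_{j-1}$ has corank at most $3n\delta$, so the square of this norm has conditional mean $1-O(\delta)$. As a Gaussian quadratic form, it deviates from its mean by at most $C\sqrt\ell\le C\delta$ outside an event of probability $n^{-2}$.
\item[(E3)] For all $x\in\mathcal X$, $\sum_j\ip{d\circ\Pi_{j-1}x}{g_{j-p}}^2\le C\delta$.

Indeed each sum is at most $C/n$ times a $\chi^2$ variable with $pK$ degrees of freedom, which exceeds $2pK$ with probability at most $e^{-cpK}$.
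\end{enumerate}

\medskip
{\it B) Induction.} On these events we show that
\begin{equation}\label{eq:ind}
\big|a_j-\sigma Z_j/\sqrt n\big|\le\sigma Z_j^*/(10\sqrt n)\qquad\text{for all }j .
\end{equation}
Assume this for all $i<j$. By (E1), and since $\delta K\le w$,
\[
\max_{i<j}|a_i|\le CK\sqrt\ell\le Cw,\qquad\sum_{i<j}a_i^2\le CpK^2/n\le C\delta K .
\]
The first bound and (E2) give $N_i=1+O(w)$ for $i\le j$. The second bound, \eqref{eq:rec} and (E3) then give
\begin{equation}\label{eq:proj}
\sum_{i\le j}\ip x{u_i}^2\le C\delta K,\qquad x\in\mathcal X .
\end{equation}
For $i<j$ we have $\rho-\rho_i=\sum_{l\le i}a_lu_l$. Hence $\|\rho-\rho_i\|^2\le Cw$ and, by the Cauchy--Schwarz inequality, $|\ip x{\rho-\rho_i}|\le Cw$ for $x\in\mathcal X$. Using this with $x=d\circ\rho$ and $x=d\circ d\circ\rho$, we find $\kappa_i=1+O(w)$ and $\sigma_i=\sigma(1+O(w))$ for $i\le j$. Since $|\omega_i|\le2Z_i^*$, equation \eqref{eq:walk} becomes
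\[
\big|a_i-a_{i-p}-\sigma\omega_i/\sqrt n\big|\le Cw\,\sigma Z_i^*/\sqrt n,\qquad i\le j .
\]
Sum this over the at most $K$ indices $i\le j$ in the chain of $j$. The constant $C$ does not depend on $\beta_0$, so \eqref{eq:ind} follows when $C\beta_0\le1/10$.

\medskip
{\it C) Conclusion.} The bound on $\|Px\|^2$ is \eqref{eq:proj}, and $\|P\theta\|^2=\sum_ja_j^2\le C\delta K$. Finally, by \eqref{eq:ind} and (E1),
\[
\ip\theta{v^*}=\frac1{\sqrt p}\sum_{j>p(K-1)}|a_j|\ge\frac{\sigma}{\sqrt{pn}}\Big(\frac{p\sqrt K}2-\frac{p\sqrt{5K}}{10}\Big)\ge\frac\sigma4\sqrt\delta .\qquad\qed
\]

\section{Proof of theorem \ref{th:restart}(i)}\label{app:lower}

In this appendix and the next, $k=2$ and $w=\Delta^{1/3}$. By \eqref{eq:Delta}, $w\asymp\eps$ in the spectral case and $w\asymp\sqrt\eps$ in the spinodal case. We first show that $S$ cannot pass a level $q$ unless $G(\lambda q)$ nearly reaches it.

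\begin{lemma}\label{lem:wall}
Suppose there are at most $T\ge1$ queries, all marked. Suppose each depends only on the earlier records, the earlier $\hat a_i$ and independent randomness. In the realization \eqref{eq:BM}, the final value of $S$ satisfies, for all $q,t>0$,
\[
\QQ\big(S>q,\ G(\lambda q)\le q-t\big)\le\exp(CT\log n-cnt).
\]
\end{lemma}

\begin{proof}
Let $j$ be the first index with $a_1^2+\dots+a_j^2>q$. There are at most $\exp(CT\log n)$ possibilities for $j$ and $(\hat a_1,\dots,\hat a_{j-1})$. Fix one. Since $\sum_{i<j}\hat a_i^2\le q$, the queries $v_1,\dots,v_j$ that it produces are functions of the path $(h_\gamma)_{\gamma\le\lambda q}$ and of independent randomness. So is the span $U$ of these queries and $m_{\lambda q}$. As $m_{\lambda q}\in U$, the projection $P_U$ satisfies
\[
\|P_U\theta\|^2=G(\lambda q)+\|P_Ur_{\lambda q}\|^2 .
\]
The event in the lemma thus forces $\|P_Ur_{\lambda q}\|^2>t$. Given the path, the entries of $r_{\lambda q}$ are independent, centered and bounded. Hoeffding's inequality on a $1/2$-net of the unit sphere of $U$ bounds the probability by $5^{T+1}e^{-cnt}$. Sum over the possibilities.
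\end{proof}

Let $q_1=q_c$ in the spinodal case, and let $q_1$ be a small multiple of $\eps$ in the spectral case. Round $q_1$ down so that $\lambda q_1\in\Gamma$. Then $q_1\le q_c+\eps$ and $f(\lambda q_1)=q_1-2t$ with $t\asymp w^2$. By the hypothesis on $\Delta$, we may assume that $\sqrt\ell$ is an arbitrarily small multiple of $t$. Let $T=cnw^2/\log n$, where $c$ is so small that for $3T$ queries the bound in lemma \ref{lem:wall} is at most $e^{-c'nw^2}$.

\medskip
{\it A) A common first phase.} A direct tail bound on $G(\lambda q_1)$ would be too weak in the spinodal case. We therefore let all methods in the family share the initial part of the path.

In the spinodal case, run the start-up and then Bayes steps until $\gamma/\lambda\ge q_c-C_2w$. For a large constant $C_2$, \eqref{eq:progress} shows that each of these steps increases $S$ by at least $c(q_c-S)^2$. So this phase uses $O(1/w+\log^2n)\le T$ queries with high probability. By \eqref{eq:c1} and lemma \ref{lem:wall}, it ends with $S\le q_1$ with high probability. In the spectral case the first phase is empty.

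Let $\gamma_0,h^0$ be the final values of $\gamma,h$, and put $s=\lambda q_1-\gamma_0$. Let $E$ be the event that the first phase ends within $T$ queries, that $0\le s\le Cw$, and that
\[
\frac1n\sum_i\Psi_{\gamma_0,s}(\theta_i,h_i^0)\le q_1-3t/2 .
\]
This event involves only $\theta$ and the first phase. By \eqref{eq:c2} and proposition \ref{prop:channel}, $\PP(E)\to1$.

\medskip
{\it B) One method.} Continue the first phase with the vectors submitted by one method, followed by its output. Orthonormalize each against the earlier queries and mark it, skipping those that already lie in their span. The products that the method needs are linear combinations of the products obtained. If its output has accuracy greater than $q_1$, then $S>q_1$ at the end.

Condition on $\theta$ and on the first phase, and suppose $E$ holds. By the strong Markov property, $B_{\lambda q_1}-B_{\gamma_0}=\sqrt s\,g$ with $g$ a standard Gaussian vector. As a function of $g$, the quantity $G(\lambda q_1)$ has mean at most $q_1-3t/2$ and Euclidean Lipschitz constant at most $C\sqrt{s/n}$. By Gaussian concentration it exceeds $q_1-t$ with probability at most $\exp(-cnt^2/w)\le e^{-cnw^3}$. Together with lemma \ref{lem:wall} and proposition \ref{prop:channel}, this gives
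\[
\PP\big(E,\ \ip\theta{\hat\theta}^2>q_1\big)\le2e^{-c''n\Delta}.
\]
The event $E$ is the same for every method. A union bound over at most $e^{c''n\Delta/2}$ methods concludes the proof. \qed

\section{Proof of theorem \ref{th:restart}(ii)}\label{app:upper}

Here $\eps$ is fixed, so we can use asymptotic state evolution. We run a single linear chain from a random vector. A small shift of this vector makes the chain cross the barrier, and the size of the shift controls the number of restarts.

\medskip
{\it A) Reaching the AMP fixed point.} In the spectral case let $q_-=0$, $h^0=0$, and make no queries. In the spinodal case $\varphi_\lambda$ is strictly convex near $q_c$ and negative at $q_c$. Let $q_-$ be its smallest positive zero, so that $q_-=q_c-\Theta(w)$ and $\varphi_\lambda$ changes sign there. Run the start-up and $\lceil\log^2n\rceil$ further Bayes steps, and let $h^0$ be the field from which the last step starts.

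By \eqref{eq:progress}, $S$ passes any fixed level below $q_-$ within a bounded number of these steps. By lemma \ref{lem:wall} and the law of large numbers for $G$, it stays below any fixed level slightly above $q_-$. So $S\to q_-$ in probability, both before and after the last step.

Put $\gamma_0=\lambda q_-$ and $r=\theta-\eta_{\gamma_0}(h^0)$. Let $\Pi$ be the projection orthogonal to all the queries. By \eqref{eq:BM}, the empirical law of $(\theta_i,h_i^0)$ converges in quadratic Wasserstein distance to the law of the scalar channel $(\Theta,H)$ at $\gamma_0$. As in step C of section \ref{sec:crossing}, $\|r-\Pi\theta\|^2\to q_--f(\gamma_0)=0$. By proposition \ref{prop:channel} these statements hold under the true law, which we use from now on. The advice so far has length $O(\log^3n)$.

With an independent copy $\tilde W$ of $\xi/\sqrt n$, set
\[
A'=\Pi A\Pi+\tilde W-\Pi\tilde W\Pi=\sqrt\lambda\,(\Pi\theta)(\Pi\theta)^T/n+W .
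\]
By the proof of proposition \ref{prop:channel}, $W$ is a copy of $\xi/\sqrt n$ independent of $(\theta,h^0,\Pi)$. A product with $A'$ costs one gradient evaluation.

\medskip
{\it B) State evolution.} We use the following form of the results of \cite{BMN,GB}. Let $(\omega_i)_{i\le n}$ be independent of $W$, with empirical law converging in quadratic Wasserstein distance to the law of $\omega$. Let the functions $\psi_t$ be continuous, of at most linear growth, and Lipschitz in their first $t$ arguments uniformly in the last. Define entrywise, for finitely many $t$,
\[
x_t=\psi_t(g_0,\dots,g_{t-1};\omega),\qquad g_t=Wx_t-\sum_{s<t}\E[\partial_sX_t]\,x_s .
\]
Here $X_t=\psi_t(G_0,\dots,G_{t-1};\omega)$, and $(G_t)$ is a centered Gaussian process independent of $\omega$ with $\E G_sG_t=\E X_sX_t$. Then the empirical law of $(\omega,g_0,g_1,\dots)$ converges in the same distance, in probability, to the law of $(\omega,G_0,G_1,\dots)$.

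Write $\G X_t=G_t$ and $\G^*X_t=\sum_s\E[\partial_sX_t]X_s$. In the limit, multiplication by $W$ acts as $\G+\G^*$. The map $\G$ is a linear isometry, and we can enlarge its domain by adding finitely many iterates. Since $W$ has bounded operator norm with high probability, errors of norm $o(1)$ do not affect the limits.

We take $\omega=(\Theta,H,\Xi)$, where $\Xi$ represents a fresh standard Gaussian vector $\zeta$. Put
\[
R=\Theta-\eta_{\gamma_0}(H),\qquad D=\operatorname{Var}(\Theta|H)/\sqrt{f'(\gamma_0)} ,
\]
and let $d$ be the vector obtained by evaluating $D$ at the entries of $h^0$. Then $\E D^2=1$, and $\kappa:=\sqrt\lambda\,\E[DR^2]=\sqrt{\lambda f'(\gamma_0)}=1+O(w)$. In the limit $A'$ acts as $X\mapsto\sqrt\lambda\,\E[RX]R+\G X+\G^*X$.

\medskip
{\it C) The chain with a shifted start.} Let $1\le K\le1/w$ and $b=K^{-2}$. From an initial vector $u_0$, with $u_{-1}=0$, the method computes
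\[
y_j=A'u_j-(\E D)\,u_{j-1},\qquad u_{j+1}=d\circ y_j,\qquad0\le j<2K .
\]
Define $Z_0=R$ and $Z_{l+1}=\G(DZ_l)$. The corresponding vectors $z_l$ do not depend on $\zeta$. We first analyze the start $u_0=\zeta+b\sum_{l=1}^Kz_l$. Let $U_j,Y_j$ be the limits of $u_j,y_j$, and put $a_j=\E[RU_j]$. We claim that
\begin{equation}\label{eq:Yj}
Y_j=\sqrt\lambda\,a_jR+\G U_j+bD\sum_{l=0}^{K-j-1}Z_l ,
\end{equation}
where the sum is empty for $j\ge K$. For $j=0$ this follows from $\G^*Z_{l+1}=DZ_l$. If it holds for $j$, then $U_{j+1}=DY_j$ and $\E D^2=1$ give
\[
\G^*U_{j+1}=(\E D)U_j+bD\sum_{l=0}^{K-j-2}Z_l ,
\]
which proves it for $j+1$.

It follows that $a_0=0$ and $a_{j+1}=\kappa a_j+b\,\E[D^2R^2]\mathbf 1\{j<K\}$. Hence $0\le a_j\le C/K$ for all $j<2K$, and $a_j\ge c/K$ for $K\le j<2K$.

Let $U=\sum_{j=K}^{2K-1}U_j$, so that $\E[RU]\ge c$. We now bound its $L^2$ norm. Assign level $0$ to functions of $\omega$. Assign level $l+1$ to linear combinations of variables $\phi(H)\G X$ with $\phi$ bounded and $X$ of level $l$. Since $\E[\phi\,\G X\,\phi'\,\G X']=\E[\phi\phi']\,\E[XX']$, different levels are orthogonal. The map $J:X\mapsto D\,\G X$ is an isometry that raises the level by one. By \eqref{eq:Yj},
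\[
U_j=J^j\Xi+\sum_{i=0}^jJ^{j-i}E_i,\qquad E_0=b\sum_{l=1}^KZ_l,\qquad E_i=\sqrt\lambda\,a_{i-1}DR+bD^2\sum_{l=0}^{K-i}Z_l\quad(i\ge1).
\]
Each $E_i$ has norm $O(1/K)$ at level $0$, and norm $O(1/K^2)$ at each level from $1$ to $K$. The sum over $i$ therefore has norm $O(1/K)$ at each of at most $3K$ levels, and total norm $O(K^{-1/2})$. The variables $J^j\Xi$ are orthonormal. Thus $\E U^2\le CK$.

\medskip
{\it D) Resuming AMP.} Put $X_1=(\E[RU]/\E U^2)\,U$ and $s_1=\lambda\E X_1^2=\lambda\E[RX_1]$. Then $s_1\ge c/K$. The drift $\varphi_\lambda$ is positive on $[q_c+Cw,\,q_+-\nu/2]$. We take $K=\lfloor c'/w\rfloor$ with $c'$ so small that $q_-+s_1/\lambda\ge q_c+Cw$.

Since the last term of \eqref{eq:Yj} vanishes for $j\ge K$, the method can compute a vector with limit $s_1R+\sqrt\lambda\,\G X_1$. Define recursively
\[
H_t=H+s_t\eta_{\gamma_0}(H)+s_tR+\sqrt\lambda\,\G X_t,\qquad
X_{t+1}=\eta_{\gamma_0+s_t}(H_t)-\eta_{\gamma_0}(H),\qquad s_{t+1}=\lambda\E X_{t+1}^2 .
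\]
The increment $H_t-H$ equals $s_t\Theta$ plus an independent Gaussian of variance $s_t$. So $\eta_{\gamma_0+s_t}(H_t)=\E[\Theta|H,H_t]$, and
\[
\E X_{t+1}^2=\E[RX_{t+1}]=f(\gamma_0+s_t)-f(\gamma_0).
\]
Moreover $\G^*X_{t+1}$ is a known multiple of $X_t$. One product with $A'$ therefore yields the next field $H_{t+1}$.

As $\gamma_0=\lambda f(\gamma_0)$, the numbers $q^{(t)}=(\gamma_0+s_t)/\lambda$ satisfy $q^{(t+1)}=f(\lambda q^{(t)})$, and $q^{(1)}$ lies beyond the barrier. After a bounded number of steps the normalized posterior mean has limiting accuracy $q^{(t+1)}>q_+-\nu$.

\medskip
{\it E) Removing the shift.} The $Z_l$ are orthogonal. So with high probability the shift $b\sum_lz_l$ has squared Euclidean norm at most $Cn/K^3\le Cn\Delta$.

Condition on everything except $\zeta$. By Markov's inequality, with high probability the conditional success probability from the shifted start is at least $1/2$. The likelihood ratio of the shifted start with respect to $u_0=\zeta$ has second moment at most $e^{Cn\Delta}$. By the Cauchy--Schwarz inequality, the conditional success probability from $u_0=\zeta$ is at least $e^{-Cn\Delta}/4$.

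Among $ne^{Cn\Delta}$ independent copies of $\zeta$, at least one therefore succeeds with high probability. The required family consists of all pairs of such a copy and one of the $\exp(O(\log^3n))$ advice strings of step A. \qed

\end{document}
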